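# Sharp Guarantees for Reach and Variance in Guaranteed Display Advertising with Binding Supply Constraints

Claude

*Autonomous unpublished manuscript*

Turner (2012) showed that, when supply constraints do not bind, one advertising plan is optimal for all convex measures of spread at once. We determine what remains of this theorem when they bind. Suppose all impression goals can be met using at most a fraction $\rho<1$ of each audience segment. Then one plan is within a factor $C(\rho)$ of optimal for every nonnegative, nondecreasing concave function of the allocated proportions, summed over the targeting arcs. Expected reach is such a metric. The explicit constant $C(\rho)$ does not depend on the size of the problem and is best possible for every $\rho\in(0,1)$. It tends to 2 as $\rho\to0$ and equals $\ln\frac1{1-\rho}+1.577\ldots+o(1)$ as $\rho\to1$. Without any slack, we obtain a factor logarithmic in the number of campaigns. The usual quadratic plan can be arbitrarily poor for reach. However, when the ad server rounds slot counts at random and impressions per arrival are homogeneous, its stochastic variance is at most $4/3$ times the minimum. This constant is also sharp.

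*Key words:* guaranteed display advertising, planning, reach, majorization, transportation problem

## 1. Introduction

An ad network that sells guaranteed campaigns must decide which audience segments will supply the impressions it has promised. Spreading a campaign widely exposes it to more distinct viewers and makes its delivery more predictable. The value of spreading depends on page layouts and on viewers' habits, which the planner may not know well. A plan that performs well for many measures of spread is therefore useful.

Theorem 1 of Turner (2012) supplies such a plan. If each campaign takes the same proportion of every segment it targets, then all convex functions of these proportions, summed with supply weights, are minimized together. Under homogeneity conditions, this plan maximizes reach and minimizes variance. But the theorem omits the supply constraints, and one popular segment can make the plan infeasible. For that case Turner proposes the feasible plan nearest to it in a quadratic distance, without a guarantee for reach or stochastic variance.

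We retain the supply constraints and prove the following results.

- **One plan for all reach-type metrics.** Let $\rho$ be the smallest fraction of every segment that suffices to meet all goals. If $\rho<1$, one plan is within a factor $C(\rho)$ of optimal for every metric built from a nonnegative, nondecreasing concave function. For example, $C(0.5)\approx2.78$, $C(0.9)\approx4.29$, and $C(0.99)\approx6.47$. With $|K|$ campaigns, the factor $2(1+\ln|K|)$ is attainable even if $\rho=1$. When the equal-proportion allocation is feasible the factor is 1, which is Turner's theorem.
- **Sharpness.** For every $\rho\in(0,1)$, no smaller constant can replace $C(\rho)$.
- **The quadratic plan.** For Turner's rounding ad server and homogeneous viewer types, the worst-case ratio of this plan's stochastic variance to the minimum is exactly $4/3$. Its worst-case ratio for reach is unbounded, however small $\rho$ is.

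The upper bounds allow arbitrary arc weights. They therefore also cover banner ads on pages with different numbers of slots, which Turner's homogeneity conditions exclude.

Section 2 discusses earlier work, §3 sets out the model, and §4 defines the metrics. Section 5 proves the guarantees, and §6 shows how to compute a plan. The matching constructions are in the supplementary material.

## 2. Literature Review

We use the model of Turner (2012). Quadratic spreading objectives also appear in Ghosh et al. (2009), Yang et al. (2010), and Bharadwaj et al. (2012). Hojjat et al. (2017) plan for explicit reach and frequency requirements, and Lejeune and Turner (2019) measure spread with Gini indices. These papers optimize a specified objective, whereas we ask how well one plan can serve a whole class.

Exact simultaneous optima exist in special structures. Veinott (1971) finds them for the flows leaving one node of a network, and Schoot Uiterkamp (2025) characterizes their existence through submodularity. Banerjee et al. (2026) obtain simultaneous minimax guarantees for online allocation over polymatroids. Our metrics depend on all arcs of a transportation network, and an exact simultaneous optimum need not exist.

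The closest general results are those of Goel and Meyerson (2006) and Goel et al. (2009). Over a convex feasible set, they approximate all normalized, nondecreasing symmetric concave utilities within a factor logarithmic in an inhomogeneity parameter. This parameter compares the best attainable average coordinate with the best attainable minimum coordinate, and it is unbounded on advertising instances with a fixed $\rho$. Our bound $C(\rho)$ removes this dependence and has the exact constant. From their work we take the reduction to a one-parameter family of objectives and the use of a linear program to find the plan.

Two other ideas are borrowed. Our lower bound develops the construction of Gamlath et al. (2019), in which nested sets of edges compete for the same vertices and force a factor 2 in online matching. We add equality goals, prescribed slack, and a different distribution of node sizes. Our variance bound uses a variational inequality in the manner of the selfish routing analysis of Correa et al. (2004). To our knowledge, neither sharp constant was previously known for this problem.

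## 3. The Model

### 3.1. Definitions and Notation

We use the following notation:

- $V$ and $K$ are the finite sets of viewer types and campaigns.
- $E$ is the set of arcs $(v,k)$ such that campaign $k$ targets type $v$.
- $s_v>0$ is the expected supply of type $v$, and $g_k>0$ is the goal of campaign $k$.
- $s(\cdot)$ and $g(\cdot)$ denote the total supply and total goal of a set.
- $H_m=1+\frac12+\dots+\frac1m$.

A *plan* is a vector $x\in\mathbb R_+^E$ satisfying
$$\sum_v x_{vk}=g_k\quad(k\in K),\qquad \sum_kx_{vk}\le s_v\quad(v\in V).$$
We assume throughout that a plan exists. The *peak sell-through* $\rho\in(0,1]$ is the least number for which some plan has $\sum_kx_{vk}\le\rho s_v$ for all $v$. Thus the total goal of any set of campaigns is at most $\rho$ times the total supply they target.

Each arc $e$ has a weight $w_e>0$. The *standard weights* are $w_{vk}=s_v$, for which $x_{vk}/w_{vk}$ is the allocated proportion $p_{vk}=x_{vk}/s_v$. The *equal-proportion allocation* and its *load* are
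$$x^0_{vk}=g_k\frac{w_{vk}}{\sum_uw_{uk}},\qquad L=\max_v\frac1{s_v}\sum_kx^0_{vk}.$$
This allocation is a plan exactly when $L\le1$. The *quadratic plan* is the unique plan minimizing $\sum_ex_e^2/w_e$.

### 3.2. Model of the Audience and the Ad Server

In Turner's model, type $v$ arrives at rate $\lambda_v$ and each individual arrives at rate $\eta$. The number of impressions per arrival has mean $\mu_v$ and standard deviation $\sigma_v$, so $s_v=\mu_v\lambda_v$. A campaign allocated proportion $p$ appears in an arrival with probability $\beta_v(p)$. Its share of that arrival has second moment $\alpha_v(p)$.

The *rounding server* with $n$ slots gives the campaign $\lfloor np\rfloor$ or $\lceil np\rceil$ slots, with mean $np$. For this server,
$$\beta(p)=\min(np,1),\qquad \alpha(p)=\psi(np)/n^2,$$
where $\psi$ is the piecewise-linear interpolation of $u^2$ at the nonnegative integers.

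## 4. Performance Metrics

### 4.1. Reach

Let $\Phi$ be the class of concave nondecreasing functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Define
$$R_\phi(x)=\sum_{e\in E}w_e\,\phi(x_e/w_e).$$
A plan $x$ is **$\Gamma$-universal** if $\Gamma R_\phi(x)\ge R_\phi(y)$ for every $\phi\in\Phi$ and every plan $y$. Allowing $\phi(0)>0$ would only add a nonnegative constant to the metric, which preserves this inequality.

Total expected reach is $\sum_{(v,k)}(\lambda_v/\eta)(1-e^{-\eta\beta_v(p_{vk})})$ (Turner 2012, Equation (5)). It has the form $R_\phi$ in both of the following settings.

- **Homogeneous types.** All types share $\mu$ and a concave $\beta$. Use the standard weights and $\phi(p)=(1-e^{-\eta\beta(p)})/(\mu\eta)$, extended as a constant beyond $p=1$. Here $\beta$ is nondecreasing because it is concave and $\beta\le1=\beta(1)$.
- **Banner ads.** Type $v$ sees $n_v$ slots, each yielding one impression, under the rounding server. Then $n_vp_{vk}=x_{vk}/\lambda_v$. Use $w_{vk}=\lambda_v$ and $\phi(u)=(1-e^{-\eta\min(u,1)})/\eta$.

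Universality also has a meaning for convex costs. If $h$ is convex with slopes at most $\ell$, then $\phi(p)=h(0)+\ell p-h(p)$ belongs to $\Phi$, and
$$\sum_ew_eh(x_e/w_e)=h(0)\sum_ew_e+\ell g(K)-R_\phi(x).$$
A $\Gamma$-universal plan thus obtains at least $1/\Gamma$ of the largest possible saving from this linear benchmark. A 1-universal plan minimizes every convex cost, since a comparison of two plans involves only finitely many values of $h$.

### 4.2. Variance

Total stochastic variance is $\sum_{(v,k)}(\sigma_v^2+\mu_v^2)\lambda_v\alpha_v(p_{vk})$ (Turner 2012, Equation (14)). Define
$$S(x)=\sum_ew_e\,\psi(x_e/w_e).$$
If all types share $\mu$, $\sigma$, and an $n$-slot rounding server, stochastic variance is a constant multiple of $S$ with $w_{vk}=s_v/n$. The quadratic plan is then Turner's. For banner ads with arbitrary $n_v$, stochastic variance equals $S$ with $w_{vk}=\lambda_v$.

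## 5. Model-Based Results

We state the guarantee for universal plans, prove it using the prices of a transportation problem, and then turn to the quadratic plan.

### 5.1. One Plan for All Concave Metrics

For $0<\rho<1$, put $N=1/(1-\rho)$ and define
$$B(\theta)=\min_{J\in\{0,1,2,\dots\}}\left\{\sum_{j=0}^{J-1}\frac1{j+\theta}+\frac N{J+\theta}\right\}\qquad(\theta>0),\tag{1}$$
$$C(\rho)=\sup_{\zeta>0}\ \inf_{0<\theta<1}\ \frac{\zeta/(1-\theta)+B(\theta)}{1+\zeta}.\tag{2}$$

**THEOREM 1.** *Consider any feasible instance with any positive weights.*

*(a) If $\rho<1$, a $C(\rho)$-universal plan exists.*

*(b) A $2H_{|K|}$-universal plan exists, even if $\rho=1$.*

*(c) If $L\le1$, then $x^0$ is 1-universal. If $\rho<1<L$, an $\frac{L-\rho}{1-\rho}$-universal plan exists.*

The first assertion of (c) is Turner's theorem. The next result shows that (a) is exact.

**THEOREM 2.** *For every $\rho\in(0,1)$ and $\Gamma<C(\rho)$, some instance with standard weights and peak sell-through $\rho$ has no $\Gamma$-universal plan.*

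*Proof.* We build a network in which every threshold metric competes for the same supply. See §EC.3. □

**PROPOSITION 1.** *We have $2\le C(\rho)\le1+N$. As $\rho\to1$,*
$$C(\rho)=\ln N+1+\gamma+o(1),$$
*where $\gamma$ is Euler's constant. If $N$ is an integer, then $C(\rho)=1/(1-\theta)$, where $\theta\in(0,1)$ solves $B(\theta)=1/(1-\theta)$.*

*Proof.* See §EC.1. □

For example, at $\rho=1/2$ the equation is $4\theta^2-\theta-1=0$, and so $C(1/2)=(7+\sqrt{17})/4$.

### 5.2. Proof of the Guarantee

For $t>0$, define the *threshold metric* $R_t(x)=\sum_e\min(x_e,tw_e)$. It corresponds to $\phi(p)=\min(p,t)$. Let $R_t^*$ be its maximum over all plans.

**LEMMA 1.** *A plan $x$ is $\Gamma$-universal if and only if $\Gamma R_t(x)\ge R_t^*$ for all $t>0$. Such a plan exists if, for all $t_1>\dots>t_m>0$ and $c_1,\dots,c_m>0$,*
$$\sum_ic_iR^*_{t_i}\le\Gamma\max_x\sum_ic_iR_{t_i}(x).\tag{3}$$

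*Proof.* Given plans $x,y$ and $\phi\in\Phi$, interpolate $\phi$ linearly at 0 and at the numbers $x_e/w_e$ and $y_e/w_e$. Extend the interpolant as a constant. The result is a nonnegative combination of functions $\min(\cdot,t)$, which proves the first claim.

For any finite set of thresholds, $\sum_ic_i(\Gamma R_{t_i}(x)-R_{t_i}^*)$ is concave in $x$ and linear in $c$. By (3) and the minimax theorem, one plan satisfies $\Gamma R_{t_i}(x)\ge R^*_{t_i}$ for all $i$. Each inequality defines a closed subset of the compact set of plans, so one plan satisfies them for all $t$. □

**Prices.** Fix $t_i$ and $c_i$ as in Lemma 1, and let $\phi(p)=\sum_ic_i\min(p,t_i)$. Define $\tau(r)=t_i$ for $c_1+\dots+c_{i-1}<r\le c_1+\dots+c_i$, and $\tau(r)=0$ for $r>\sum_i c_i$. Then $\tau$ is nonincreasing and $\phi(p)=\int_0^\infty\min(p,\tau(r))\,dr$.

Linear programming duality gives prices $a_k\in\mathbb R$ and $b_v\ge0$ such that, with $d_{vk}=b_v-a_k$,
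$$\max_xR_\phi(x)=\sum_vs_vb_v-\sum_kg_ka_k+\sum_ew_e\sup_{p\ge0}\{\phi(p)-d_ep\}.$$
Finiteness forces $d_e\ge0$ on every arc. Taking $p=\tau(d_e)$, or $p=t_1$ if $d_e=0$, gives
$$\max_xR_\phi(x)\ge\sum_vs_vb_v-\sum_kg_ka_k+\sum_ew_e\int_{d_e}^\infty\tau(r)\,dr.\tag{4}$$

Say that arc $(v,k)$ *crosses* the level $z$ if $a_k<z\le b_v$. Define
$$M(z)=\begin{cases}s\{v:b_v\ge z\}-g\{k:a_k\ge z\},&z>0,\\ g\{k:a_k<z\},&z\le0.\end{cases}$$
This is a step function with bounded support, and
$$\int_{\mathbb R}M(z)\,dz=\sum_vs_vb_v-\sum_kg_ka_k.\tag{5}$$

In any plan, the total flow on arcs crossing $z$ is at most $M(z)$. This is immediate for $z\le0$. For $z>0$, campaigns with $a_k\ge z$ target only types with $b_v\ge z$, so they leave exactly $M(z)$ of those types' supply for the other campaigns. In particular, $M\ge0$.

The same observation gives $g\{k:a_k\ge z\}\le\rho\,s\{v:b_v\ge z\}$ for $z>0$. Hence, if $\rho<1$,
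$$s\{v:b_v\ge z\}\le N\,M(z)\qquad(z>0).\tag{6}$$

Let $F(r)$ be the largest total flow that a plan can put on the arcs with $d_e\ge r$.

**LEMMA 2.** *If $\Gamma\ge1$ and $\int_0^\infty F\le\Gamma\int_{\mathbb R}M$, then (3) holds.*

*Proof.* With $R_0^*=0$, we have $R^*_{\tau(r)}\le F(r)+\tau(r)\sum_{e:d_e<r}w_e$. Integrating over $r>0$ yields
$$\sum_ic_iR^*_{t_i}\le\int_0^\infty F(r)\,dr+\sum_ew_e\int_{d_e}^\infty\tau(r)\,dr.$$
Now apply (4) and (5). □

*Proof of Theorem 1.* **(a)** Fix $\theta\in(0,1)$ and an integer $J\ge0$. An arc with $d_{vk}\ge r$ crosses some level $(j+\theta)r$ with $j\in\mathbb Z$. Therefore at least one of the following holds:

- $a_k<(\theta-1)r$, in which case the arc crosses $(\theta-1)r$;
- $b_v\ge(J+\theta)r$;
- the arc crosses $(j+\theta)r$ for some $0\le j<J$.

Bounding the flow in the second case by (6), we obtain
$$F(r)\le M\big((\theta-1)r\big)+\sum_{j=0}^{J-1}M\big((j+\theta)r\big)+N\,M\big((J+\theta)r\big).$$
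Put $A_-=\int_{-\infty}^0M$ and $A_+=\int_0^\infty M$. Integrate over $r>0$ and optimize over $J$ and $\theta$:
$$\int_0^\infty F\le\inf_{0<\theta<1}\left\{\frac{A_-}{1-\theta}+A_+B(\theta)\right\}\le C(\rho)(A_-+A_+).$$
The last step is (2) with $\zeta=A_-/A_+$. If either integral vanishes, add $\varepsilon$ to both and let $\varepsilon\downarrow0$. Lemmas 2 and 1 now give (a).

**(b)** Fix $r>0$ and divide the line into cells $(ir/2,(i+1)r/2]$. For each campaign $k$, select a cell contained in $(a_k,a_k+r]$. Every arc of $k$ with $d_e\ge r$ crosses every level in that cell. Thus $F(r)$ is at most the sum, over the distinct selected cells, of the minimum of $M$ on the cell. This sum equals
$$\int_0^\infty\#\big\{\text{selected cells contained in }\{M>u\}\big\}\,du.$$
Let $\ell_1(u),\ell_2(u),\dots$ be the lengths of the finitely many component intervals of $\{M>u\}$. Then
$$F(r)\le\int_0^\infty\sum_j\min\big\{|K|,\lfloor2\ell_j(u)/r\rfloor\big\}\,du.$$
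Since $\int_0^\infty\min\{|K|,\lfloor2\ell/r\rfloor\}\,dr=2\ell H_{|K|}$, we get $\int F\le2H_{|K|}\int M$. Lemmas 2 and 1 give (b).

**(c)** Jensen's inequality for each campaign gives $R_\phi(x^0)\ge R_\phi(y)$ for every plan $y$. This settles the case $L\le1$.

If $\rho<1<L$, let $x^\rho$ be a plan using at most a fraction $\rho$ of each type, and put $\delta=(1-\rho)/(L-\rho)$. The mixture $\delta x^0+(1-\delta)x^\rho$ is a plan because $\delta L+(1-\delta)\rho=1$. By concavity and nonnegativity, its value is at least $\delta R_\phi(x^0)$. □

### 5.3. Performance of the Quadratic Plan

The quadratic plan cannot take the place of the plan in Theorem 1(a).

**PROPOSITION 2.** *For integers $m\ge3$ and $n\ge1$, there is a banner instance with $n$ slots per page and $\rho\le3/m$ in which the quadratic plan obtains at most a fraction $3m/n$ of the maximum expected reach. This holds for every $\eta>0$.*

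*Proof.* All campaigns target one shared type of supply 1, and each also has a private type. There are $m$ large campaigns, each with goal $3/m$ and private supply 1. There are $n$ small campaigns, each with goal $1/n$ and private supply $m/n$. Using only private types shows that $\rho\le3/m$.

Set $a_k=2/m$ for large campaigns and $a_k=1/m$ for small ones. Set $b_v=1/m$ on the shared type and $b_v=0$ elsewhere. The proportions $p_{vk}=(a_k-b_v)^+$ meet all goals and exhaust the shared type. They therefore satisfy the Karush–Kuhn–Tucker conditions for the quadratic plan.

The supplies $s_v$, summed over the arcs this plan uses, total $3m$. Let $\phi$ be the reach function for standard weights, which is largest at $1/n$. The quadratic plan has reach at most $3m\,\phi(1/n)$. Assigning the small campaigns to the shared type and the large ones to their private types gives reach at least $n\,\phi(1/n)$. □

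For stochastic variance, the quadratic objective remains a good surrogate.

**THEOREM 3.** *In every feasible instance, the quadratic plan $x$ satisfies $S(x)\le\frac43S(y)$ for every plan $y$. The constant $4/3$ cannot be lowered, even for banner instances with a common number of slots and arbitrarily small peak sell-through.*

*Proof.* We claim that for all $u,z\ge0$,
$$\psi(u)\le\tfrac43\psi(z)+\big(\tfrac43u+1\big)(u-z).\tag{7}$$
The right side is affine in $z$ between consecutive integers, so it suffices to consider integer $z$. For $z=0$, use $\psi(u)\le u^2+u$. For $z\ge1$, use $\psi(u)\le u^2+\frac14$ and maximize over $u$:
$$\psi(u)-\big(\tfrac43u+1\big)(u-z)\le-\tfrac13u^2+\big(\tfrac43z-1\big)u+z+\tfrac14\le\tfrac43z^2-z+1\le\tfrac43z^2.$$

Apply (7) with $u=x_e/w_e$ and $z=y_e/w_e$, multiply by $w_e$, and sum:
$$S(x)\le\tfrac43S(y)+\tfrac43\sum_e\frac{x_e(x_e-y_e)}{w_e}+\sum_e(x_e-y_e).$$
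The first sum is nonpositive by first-order optimality of $x$. The second is zero because both plans meet the goals. Sharpness is proved in §EC.4. □

No theorem of this kind holds for all nonnegative convex costs at once, even at small sell-through (§EC.4). This is why Theorem 1 is stated for concave metrics.

## 6. Computing a Universal Plan

Let $\Gamma^*$ be the least factor for which a given instance has a universal plan. It is attained by compactness and obeys all the applicable bounds of Theorem 1.

**PROPOSITION 3.** *For rational data and rational $\varepsilon\in(0,1]$, a $(1+\varepsilon)\Gamma^*$-universal plan can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Maximize each $x_e$ over the plans and average the resulting basic solutions. The average $\bar x$ has polynomial encoding length and is positive on the set $E_+$ of arcs used by any plan. Put $t_0=\min_{e\in E_+}\bar x_e/w_e$. For $t\le t_0$ we have $R_t^*=t\sum_{e\in E_+}w_e$.

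Take thresholds $t_j=(1+\varepsilon)^jt_0$, stopping at the first one that exceeds $\max s_v/w_{vk}$. There are polynomially many. Compute each $R^*_{t_j}$, and then find a plan maximizing $\min_jR_{t_j}(x)/R^*_{t_j}$. These are linear programs, and the last has value at least $1/\Gamma^*$.

For each plan, $R_t$ is nondecreasing in $t$ and $R_t/t$ is nonincreasing. Hence at most a factor $1+\varepsilon$ is lost between consecutive thresholds, and nothing is lost below $t_0$. Above the last threshold, every plan has value $g(K)$. Apply Lemma 1. □

## 7. Conclusions

Binding supply constraints can destroy exact simultaneous optimality, but when $\rho<1$ the loss is bounded independently of problem size. The worst-case factor for concave metrics is exactly $C(\rho)$. For stochastic variance under the rounding server, in the settings of §4.2, the quadratic plan has worst-case factor exactly $4/3$. These guarantees concern different plans, and we do not claim that one plan achieves both. Nor do we claim that the bounds involving $|K|$ or $L$ are sharp.

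## References

Banerjee, S., R. N. Deo-Campo Vuong, R. Kleinberg. 2026. Majorization minimax optimality: a new analysis paradigm for online resource allocation. arXiv:2612.04735.

Bharadwaj, V., P. Chen, W. Ma, C. Nagarajan, J. Tomlin, S. Vassilvitskii, E. Vee, J. Yang. 2012. SHALE: an efficient algorithm for allocation of guaranteed display advertising. arXiv:1203.3619.

Correa, J. R., A. S. Schulz, N. E. Stier-Moses. 2004. Selfish routing in capacitated networks. *Mathematics of Operations Research* **29**(4) 961–976.

Gamlath, B., M. Kapralov, A. Maggiori, O. Svensson, D. Wajc. 2019. Online matching with general arrivals. arXiv:1904.08255.

Ghosh, A., P. McAfee, K. Papineni, S. Vassilvitskii. 2009. Bidding for representative allocations for display advertising. arXiv:0910.0880.

Goel, A., A. Meyerson. 2006. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* **44**(4) 301–323.

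Goel, A., A. Meyerson, T. A. Weber. 2009. Fair welfare maximization. *Economic Theory* **41** 465–494.

Hojjat, A., J. Turner, S. Cetintas, J. Yang. 2017. A unified framework for the scheduling of guaranteed targeted display advertising under reach and frequency requirements. *Operations Research* **65**(2) 289–313.

Lejeune, M. A., J. Turner. 2019. Planning online advertising using Gini indices. *Operations Research* **67**(5) 1222–1245.

Schoot Uiterkamp, M. H. H. 2025. A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. *Mathematics of Operations Research* **50**(1) 252–276.

Turner, J. 2012. The planning of guaranteed targeted display advertising. *Operations Research* **60**(1) 18–33.

Veinott, A. F., Jr. 1971. Least $d$-majorized network flows with inventory and statistical applications. *Management Science* **17**(9) 547–567.

Yang, J., E. Vee, S. Vassilvitskii, J. Tomlin, J. Shanmugasundaram, T. Anastasakos, O. Kennedy. 2010. Inventory allocation for online graphical display advertising. arXiv:1008.3551.

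---

# Supplementary Material

## EC.1. Properties of the Constant

Increasing $J$ by one changes the expression in (1) by
$$\frac{J+\theta+1-N}{(J+\theta)(J+\theta+1)}.$$
The minimum is therefore attained at $J=\max\{0,\lceil N-1-\theta\rceil\}$, and
$$B(\theta)=\frac N\theta-\sum_{j\ge0}\frac{(N-1-\theta-j)^+}{(\theta+j)(\theta+j+1)}.\tag{EC.1}$$

For $r>0$, define
$$B_r(b)=\frac{B(b/r)}r=\min_J\left\{\sum_{j<J}\frac1{jr+b}+\frac N{Jr+b}\right\}.$$
This is nonincreasing in both $r$ and $b$, and it is at most $N/b$.

**LEMMA EC.1.** *If $0<b\le a$, then $B_r(b)\le N/b-(N-1)/a+B_r(a+r)$.*

*Proof.* By scaling, assume $r=1$. By (EC.1), $B(\theta)-N/\theta$ is nondecreasing. By (1), $B(a)\le1/a+B(a+1)$. Hence
$$B(b)-N/b\le B(a)-N/a\le-(N-1)/a+B(a+1).\qquad\square$$

*Proof of Proposition 1.* Taking $\zeta=1$ and using $B(\theta)\ge1/\theta$ gives $C(\rho)\ge2$. For every $\theta\in(0,1)$,
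$$C(\rho)\le\max\{1/(1-\theta),B(\theta)\}.\tag{EC.2}$$
The choice $\theta=N/(N+1)$ gives $C(\rho)\le N+1$.

Letting $\zeta\downarrow0$ gives $C(\rho)\ge B(1)$. For large $N$, with $J=\lceil N-2\rceil$,
$$B(1)=H_J+\frac N{J+1}=\ln N+\gamma+1+o(1).$$
Using the same $J$ shows that $B(\theta)\le B(1)+O(1-\theta)$, uniformly for $\frac12\le\theta\le1$. Substituting $\theta=1-1/B(1)$ in (EC.2) proves the asymptotic formula.

If $N$ is an integer, $J=N-1$ is optimal throughout $(0,1)$. There $B$ is smooth, convex, and strictly decreasing. Let $\theta^*$ be the unique root of $B(\theta)=1/(1-\theta)$. With $\zeta=-B'(\theta^*)(1-\theta^*)^2$, the infimum in (2) is attained at $\theta^*$ and equals $1/(1-\theta^*)$. This matches (EC.2). □

## EC.2. Reduction to Standard Weights

**LEMMA EC.2.** *Suppose $w_{vk}=c\,n_{vk}s_v$, where $c>0$ and the $n_{vk}$ are positive integers. There is an integer $D$ and an instance with weights $c\,s_v$ and the same peak sell-through that has the following properties.*

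*(i) Every old plan lifts to a new plan, multiplying each objective $\sum_ew_eh(x_e/w_e)$ by $D$.*

*(ii) Every new plan projects to an old plan whose objective is at most $1/D$ times as large for convex $h$, and at least $1/D$ times as large for concave $h$.*

*Proof.* Take $D\ge\max n_{vk}$, and make $D$ copies of each type and campaign, with unchanged supplies and goals. For each old arc $(v,k)$, let copy $i$ of $k$ target copies $i,\dots,i+n_{vk}-1$ of $v$, modulo $D$.

To lift a plan, put $x_{vk}/n_{vk}$ on each of the $Dn_{vk}$ copies of the arc. To project a plan, add the flows on these copies and divide by $D$. Both operations meet the goals, and neither increases the largest fraction of a type that is used. Substitution gives (i), and Jensen's inequality gives (ii). □

Consequently, optimal values are multiplied by $D$, and a $\Gamma$-universal plan projects to a $\Gamma$-universal plan. The new quadratic plan is the lift of the old one.

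## EC.3. Proof of Theorem 2

Fix $\rho\in(0,1)$ and $0<\Gamma<C(\rho)$. By (2), we can choose $\zeta>0$ such that
$$\kappa:=\inf_{0<\theta<1}\left\{\frac\zeta{1-\theta}+B(\theta)\right\}>\Gamma(1+\zeta).$$

**The network.** Let $T$ be a large integer. Index the viewer types by $b=0,\dots,T$ and the campaigns by $a=\pm1,\dots,\pm T$. Campaign $a$ targets every type $b\ge a$. Set $s_0=\zeta/\rho$, and define the other supplies and the goals by
$$\sum_{b\ge z}s_b=\frac Nz,\qquad\sum_{a\ge z}g_a=\frac{N-1}z,\qquad\sum_{a\le-z}g_a=\frac\zeta z\qquad(z=1,\dots,T).$$

Serving each $a>0$ from type $a$, and each $a<0$ from type 0, uses exactly a fraction $\rho$ of every type. Campaign $T$ has no other choice, so the peak sell-through is $\rho$.

For an integer $r\ge1$, let $f_r(y)$ be the flow of plan $y$ on the arcs with $b-a\ge r$. Let $F(r)=\max_yf_r(y)$. Every plan satisfies
$$\sum_{r=1}^{2T}f_r(y)=\sum_{(b,a)\in E}(b-a)y_{ba}\le\sum_bb\,s_b-\sum_aa\,g_a=(1+\zeta)H_T.\tag{EC.3}$$

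**LEMMA EC.3.** *For every integer $r$ with $\kappa/\zeta\le r\le T/2$,*
$$F(r)\ge\frac\kappa{r+1}-\frac{2N}T.$$

*Proof.* By duality, $F(r)$ is the minimum of $\sum_bs_b\pi_b-\sum_ag_a\xi_a$ subject to
$$\pi\ge0,\qquad\pi_b-\xi_a\ge\mathbf 1\{b-a\ge r\}\quad(b\ge a).$$
The constraint matrix is totally unimodular, so we may take an integral optimal solution. Type 0 is never exhausted, because only negative campaigns target it and their goals total $\zeta<s_0$. Complementary slackness gives $\pi_0=0$.

For $i\ge1$, put $\Delta_i=s\{b:\pi_b\ge i\}-g\{a:\xi_a\ge i\}$. Campaigns with $\xi_a\ge i$ target only types with $\pi_b\ge i$, so $\Delta_i\ge0$. Moreover,
$$F(r)=\sum_{i\ge1}\Delta_i+\sum_ag_a\max(-\xi_a,0).\tag{EC.4}$$

For $i\ge0$, let $a_i$ be the smallest campaign index with $\xi_a\ge i$, or $\infty$ if there is none. Since $\pi_0=0$, we have $a_i\ge1$ for $i\ge1$, and $a_0\ge1-r$.

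If $a_0>0$, the last sum in (EC.4) is at least $\zeta\ge\kappa/(r+1)$, and we are done. Otherwise $a_0=-m$ with $1\le m\le r-1$, and that sum is at least $\zeta/(m+1)$.

For $i\ge1$, put $b_i=\min\{a_i,a_{i-1}+r\}\ge1$. The dual constraints give $\pi_b\ge i$ for every type $b\ge b_i$. Let $I$ be the first $i\ge1$ with $a_i>T-r$. For $1\le i\le I$ we have $b_i\le T$, and hence
$$\Delta_i\ge\frac N{b_i}-\frac{N-1}{a_i},$$
where $1/\infty=0$.

For $i<I$, Lemma EC.1 and $b_{i+1}\le a_i+r$ give
$$B_r(b_i)\le\Delta_i+B_r(b_{i+1}).$$
For $i=I$, the inequality $a_I>T/2$ gives
$$B_r(b_I)\le N/b_I\le\Delta_I+2N/T.$$
Summing, and using $b_1\le r-m$ with the monotonicity of $B_r(b)$, we obtain
$$\sum_i\Delta_i\ge B_{r+1}(r-m)-2N/T.$$

Finally, put $\theta=(r-m)/(r+1)\in(0,1)$. Equation (EC.4) yields
$$F(r)\ge\frac1{r+1}\left(\frac\zeta{1-\theta}+B(\theta)\right)-\frac{2N}T\ge\frac\kappa{r+1}-\frac{2N}T.\qquad\square$$

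Summing the lemma gives $\sum_rF(r)\ge\kappa\ln T-O(1)$, where the constant depends only on $\rho$ and $\zeta$. We may therefore fix $T$ such that
$$\sum_{r=1}^{2T}F(r)>\Gamma(1+\zeta)H_T.\tag{EC.5}$$

**The weights.** For an integer $Q\ge2$, set
$$w_{ba}=Q^{2(b-a)}s_b,\qquad t_r=Q^{1-2r}.$$
Then $t_rw_{ba}\ge s_b$ if $b-a\ge r$, and $t_rw_{ba}\le s_b/Q$ otherwise. Uniformly over plans,
$$f_r(y)\le R_{t_r}(y)\le f_r(y)+O(1/Q).$$
If $x$ were $\Gamma$-universal, (EC.3) would give
$$\sum_rF(r)\le\sum_rR^*_{t_r}\le\Gamma\sum_rR_{t_r}(x)\le\Gamma(1+\zeta)H_T+O(1/Q).$$
For large $Q$ this contradicts (EC.5). Lemma EC.2 with $c=1$ converts the instance to standard weights. □

Each threshold used here has the form $1/n$ for an integer $n$. After normalization, $R_{1/n}$ is the limit of $n$-slot expected reach as $\eta\downarrow0$. The lower bound therefore already holds for Turner's reach functions, with $n$ and $\eta$ allowed to vary.

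## EC.4. Lower Bounds for Convex Costs

Let $m$ be a positive multiple of 4. Take $m$ campaigns and $m$ types, with all goals and supplies equal to 1 except $g_m=s_1=3/2$. There are three kinds of arcs:

- Campaign $i$ targets type $i$ by a *direct* arc of weight 1.
- For $i<m$, campaign $i$ targets type $i+1$ by a *shift* arc of weight $W\ge1$.
- Campaign $m$ targets type 1 by a *closing* arc of weight $\omega$.

Total supply equals the total goal. The plans are therefore indexed by $z\in[0,1]$, with flow $1-z$ on direct arcs, $z$ on shift arcs, and $\frac12+z$ on the closing arc.

**Sharpness in Theorem 3.** Take $\omega=2/m$. The two objectives are
$$m(1-z)^2+\frac{m-1}Wz^2+\frac m2\Big(\frac12+z\Big)^2$$
and
$$S(z)=m(1-z)+(m-1)z+\frac2m\,\psi\Big(\frac m4+\frac{mz}2\Big).$$
As $W\to\infty$, the quadratic minimizer tends to $z=1/2$. Since $S(1/2)=(3m-1)/2$ and $S(0)=9m/8$, the ratio tends to $4/3$ as $m\to\infty$.

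To reduce sell-through below any rational $\rho_0\in(0,1)$, give each campaign a private type of supply $2g_k/\rho_0$, joined by an arc of weight $\varepsilon$. The minimum quadratic cost does not increase, so the private flows of the quadratic plan vanish as $\varepsilon\downarrow0$. Every limit point is an old plan of minimum quadratic cost, and hence is the old quadratic plan. The plan $z=0$ remains available, so the ratio is preserved in the limit.

All data can be taken rational. Lemma EC.2 then applies with $c=1/n$ for a suitable integer $n$, and gives a banner instance with $n$ slots on every page. □

**No common factor for all convex costs.** Take $\omega=1/4$ and $W=1$, and add private types as above. Consider the costs $h_1(p)=(p-2)^+$ and $h_2(p)=(p-\frac12)^+$.

The plan $z=0$ has zero $h_1$-cost, so any plan with a finite ratio for $h_1$ must also have zero cost. Its closing flow is then at most $1/2$, and each private flow is at most $2\varepsilon$. As $\varepsilon\downarrow0$, such plans converge to the plan $z=0$, so their $h_2$-cost is at least $m/2-o(1)$. The plan $z=1/2$ has $h_2$-cost $7/8$.

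Since $m$ is arbitrary, no factor depending only on an upper bound on $\rho$ can hold for all nonnegative convex costs. Lemma EC.2 transfers the example to weights proportional to supply, and rescaling the arguments of $h_1$ and $h_2$ gives standard weights. □
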